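\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}
\newcommand{\E}{\mathrm E}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\begin{document}
\title{Receiver Quantization Without Gain Control:\\ The Minimax Loss at High Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much rate a Gaussian channel loses when one fixed memoryless quantizer with $M$ output labels must serve at every gain, the gain being known only after quantization.
With a Gaussian codebook and nearest neighbor decoding, the loss in generalized mutual information is $\ln(1+\gamma\SNR)$, and we minimize the worst case of $\gamma$.
For scalar quantizers, nothing improves on one bit if the representation points are fixed or the thresholds are finite in number.
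With arbitrary cells and gain-dependent representation points, the minimax value as $M\to\infty$ is
$\frac{1}{3M^2}\big(2\ln M+\frac12\ln\ln M+1+\frac12\ln\frac8\pi+o(1)\big)^2$.
It is attained by quantizing the log-amplitude modulo a period.
For joint quantization of the complex sample we obtain an expansion of the same precision.
Its leading term is about $0.756$ times that of a pair of uniform quantizers with ideal gain control and the same total number of bits.
At fixed SNR, no other codebook or decoder reduces the worst-case loss to first order.
We also determine the first-order loss for finite gain ranges that grow with $M$.
\end{abstract}

\section{Introduction}

A digital receiver normally places an automatic gain control ahead of its quantizer.
The one-bit quantizer is the familiar exception: its output does not depend on the gain, but it limits the rate severely.
Is there a quantizer with finitely many output bits that also works at \emph{every} gain, and yet loses little rate?
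If so, how many bits does it cost to give up gain control?

The question is suggested by Zhou, Pang and Zhang \cite{ZPG}; see also \cite{ZPG2}.
Building on \cite{Zhang12}, they evaluated the generalized mutual information (GMI) of a Gaussian codebook with nearest neighbor decoding.
The rate loss is $\ln(1+\gamma\SNR)$, where $\gamma$ depends on the quantizer and the gain but not on the signal-to-noise ratio (SNR).
For a $2K$-level uniform quantizer, the best loading factor is asymptotic to $2\sqrt{\ln(2K)}$, as in source coding \cite{HN}, and gives
\begin{align}\label{unif}
\gamma_{\rm u}(K)\sim\frac{\ln(2K)}{3K^2}.
\end{align}
They also quantified the penalty for a wrong gain.
Adjusting the gain from coarsely quantized samples is studied in \cite{SSM}.

The classical protection against an uncertain input level is logarithmic companding \cite{Smith,GN}, which also has spherical \cite{MH} and floating-point \cite{Peric} versions.
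With $M$ levels and a gain range of ratio $e^T$, its normalized distortion is about $T^2/(3M^2)$, a guarantee that disappears as $T\to\infty$.
Modulo converters \cite{ER,Ordentlich,BKR} instead fold the amplitude, and folding has been proposed for inputs of unknown distribution \cite{Blind}.
Their step is fixed in absolute units, and unfolding uses redundancy between samples, which an independent and identically distributed (i.i.d.) codebook does not provide.
More generally, reusing labels for a decoder with side information is the binning idea of Wyner--Ziv coding \cite{ZSE}.
Our construction combines the two known operations, logarithm and modulo.
The main contribution is a matching converse over all measurable quantizers, for which we know of no precedent.

In this paper the quantizer is memoryless and time-invariant, the digital decoder knows the gain, and resolution means the number of output labels; see Sec.~II.
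Sec.~III shows that a scalar quantizer cannot beat one bit in the worst case unless it has both gain-dependent representation points and infinitely many thresholds.
Sec.~IV-A analyzes a quantizer that has both.
Sec.~IV-B proves that it is minimax at high resolution, through the third term of the expansion, for scalar and for joint complex quantization.
The converse in the complex case uses an inequality of Bourne, Peletier and Theil \cite{BPT}.
Sec.~IV-C gives first-order results for growing finite gain ranges and, at fixed SNR, for arbitrary codes.
In particular, scalar companding is first-order optimal up to $T=2\ln M$, and further range costs nothing to first order.
Sec.~V concludes.

\emph{Notation}:
Rates are in nats, $\KL$ is relative entropy, and $\E[\xi;B]=\E[\xi 1_B]$.
We identify $\mathbb C$ with $\mathbb R^2$ and write $a\sim b$ for $a/b\to1$.
Limits are taken as $M\to\infty$ unless stated otherwise.

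\section{System Model}

The received sample is $V=hX+Z$, where $h\neq0$ is constant, $Z\sim\mathcal N_{\mathbb C}(0,\sigma^2)$ is i.i.d. noise, and $X$ has average power at most $\sigma_x^2$.
Put $\SNR=|h|^2\sigma_x^2/\sigma^2$, $C=\ln(1+\SNR)$ and $\sigma_v^2=(|h|^2\sigma_x^2+\sigma^2)/2$.
The quantizer sees $gV$, where $g>0$ is constant and cannot be adjusted.

\subsubsection{Quantizer}
A quantizer is a Borel map $q:\mathbb R^d\to\{1,\dots,M\}$ with $d\in\{1,2\}$.
For $d=1$ it acts separately on the real and imaginary parts, as in \cite{ZPG} with $M=2K$.
For $d=2$ it acts on the complex sample.
With an i.i.d. $\mathcal N_{\mathbb C}(0,\sigma_x^2)$ codebook, its input is $e^sU$, where
\[
s=\ln(g\sigma_v),\qquad U\sim\mathcal N(0,\mathbf I_d).
\]
We call $s$ the log-gain. The map $q$ may not depend on $s$.

\subsubsection{Decoder}
The decoder knows $h$ and $s$.
It replaces each label $j$ by a representation point $y_j\in\mathbb R^d$ from a table $y$, obtaining complex samples $Y_n$.
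It then chooses the codeword minimizing $\sum_n|Y_n-aX_n|^2$, where $a\in\mathbb C$ is optimized.
Other codebooks and decoders are allowed in Sec.~IV-C.

\subsubsection{Logarithmic Coordinates}
For $d=1$ we use the coordinate $\ln|x|$ on each half-line, and for $d=2$ the coordinates $(\ln|x|,\arg x)$.
In these coordinates $\mathrm d\mu=|x|^{-d}\mathrm dx$ is Lebesgue measure.
Points $x,x'$ at a small distance $\xi$ in these coordinates satisfy
\begin{align}\label{conf}
|x-x'|/|x|=(1+O(\xi))\,\xi.
\end{align}
Set
\[
(\omega,\kappa)=\Big(2,\frac1{12}\Big)\ \text{ for }d=1,\qquad
(\omega,\kappa)=\Big(2\pi,\frac5{18\sqrt3}\Big)\ \text{ for }d=2.
\]
The set $\Omega_T=\{x:0<\ln|x|\le T\}$ has measure $\omega T$.
The constant $\kappa$ is the moment of inertia of the unit interval, or of the regular hexagon of unit area.

The density of $e^sU$ with respect to $\mu$ is $p(\ln|x|-s)$, where $p(u)=(2\pi)^{-d/2}\exp(du-e^{2u}/2)$.
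With $w(u)=e^{2u}p(u)/d$, we have for every Borel set $B$ and point $c$
\begin{align}\label{wform}
\frac1d\E\big[|U-e^{-s}c|^2;\,e^sU\in B\big]=\int_B\frac{|x-c|^2}{|x|^2}\,w(\ln|x|-s)\dd\mu.
\end{align}
The function $w$ is bounded and unimodal, with $\omega\int_{\mathbb R} w=1$ and $\omega\int_{-A}^Aw=1-O(e^{-A})$.
Since it has bounded variation,
\begin{align}\label{bv}
\int_{\mathbb R}\sup_{|t|\le\xi}|w(u+t)-w(u)|\dd u=O(\xi).
\end{align}

\section{Achievable Rate and the One-Bit Barrier}

\textbf{Proposition 1} \cite{Zhang12}:
\emph{On a memoryless channel $X\to Y$, an i.i.d. complex Gaussian codebook with optimally scaled nearest neighbor decoding has GMI $-\ln(1-\Delta)$, where $\Delta=|\E[XY^*]|^2/(\sigma_x^2\E|Y|^2)$.}

In our model $\E[X|V]$ is linear in $V$. Hence $\Delta=(1-\gamma)\SNR/(1+\SNR)$, where
\[
\gamma=\gamma(q,y,s):=1-\frac{|\E[U^*y_J]|^2}{d\,\E|y_J|^2},\qquad J=q(e^sU),
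\]
with $\gamma=1$ if $y_J=0$ almost surely. As in \cite{ZPG}, this gives
\begin{align}\label{gmi}
I_{\rm GMI}=C-\ln(1+\gamma\SNR).
\end{align}
By the Cauchy--Schwarz inequality the best table is $y_j=\E[U|J=j]$, and it yields
\[
\gamma(q,s):=\min_y\gamma(q,y,s)=\frac1d\min_y\E|U-y_J|^2.
\]
The quantities we study are
\[
\gamma_d^*(M,T)=\inf_q\sup_{|s|\le T/2}\gamma(q,s),\qquad \gamma_d^*(M)=\gamma_d^*(M,\infty).
\]
Rescaling $q$ translates the interval of log-gains, so only its length $T$ matters.
A one-bit quantizer has $\gamma=1-2/\pi$ for all $s$.

\textbf{Theorem 1}:
\emph{Let $M$ be finite.}
\begin{enumerate}
\item \emph{For every $q$ and every fixed table $y$, $\sup_{s\in\mathbb R}\gamma(q,y,s)$ is at least $1-2/\pi$ if $d=1$, and at least $1-\pi/4$ if $d=2$.}
\item \emph{If $d=1$ and $q$ is constant between finitely many thresholds, then $\sup_{s\in\mathbb R}\gamma(q,s)\ge1-2/\pi$.}
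\end{enumerate}

\begin{IEEEproof}
1) Suppose that $1-\gamma(q,y,s)\ge c^2$ for all $s$, with $c>0$.
Let $f(t)$ be the mean of $|y_{q(x)}|$ over $|x|=e^t$. It is bounded and not almost everywhere zero.
Since $\E|y_J|\le(\E|y_J|^2)^{1/2}$,
\[
c\sqrt d\;\E f(s+\ln|U|)\le\E\big[|U|f(s+\ln|U|)\big].
\]
Integrate against $e^{-\eta|s|}\mathrm ds$, use the triangle inequality in the exponent, and cancel $\int f(t)e^{-\eta|t|}\mathrm dt\in(0,\infty)$.
This gives
\[
c\sqrt d\;\E e^{-\eta|\ln|U||}\le\E\big[|U|e^{\eta|\ln|U||}\big].
\]
Letting $\eta\downarrow0$ yields $c^2\le(\E|U|)^2/d$, which equals $2/\pi$ or $\pi/4$.

2) We have $1-\gamma(q,s)=\sum_j\E[U;J=j]^2/\Pr(J=j)$.
As $s\to\infty$, $J$ converges almost surely to a function of $\mathrm{sgn}(U)$.
A label whose probability vanishes contributes at most $\E[U^2;J=j]\to0$.
The sum therefore tends to $2/\pi$ or to $0$.
\end{IEEEproof}

\section{High-Resolution Minimax Results}

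Throughout this section, let $\beta=\ln M$ and $\Lambda_0=2\beta/d^2$, so that $e^{-d\Lambda_0}=M^{-2/d}$. Define
\[
G(\Lambda)=\kappa\Big(\frac{\omega\Lambda}{M}\Big)^{2/d},\qquad
\Psi(\Lambda)=\frac{\omega\,(2d\Lambda)^{1+d/2}}{d(d+2)(2\pi)^{d/2}}\,e^{-d\Lambda}.
\]

\subsection{The Wrapped Logarithmic Quantizer}

Take a period $\Lambda\ge1$ with $\Lambda/M\to0$, and put $m=\omega\Lambda/M$ and $\delta=m^{1/d}$.
We define a quantizer $q_\Lambda$ in logarithmic coordinates.

For $d=1$, let $K_1=\lfloor M/2\rfloor$.
Tile each of the two lines by intervals of length $\Lambda/K_1$ centered at $k\Lambda/K_1$, $k\in\mathbb Z$.
The label consists of the sign of the input and $k\bmod K_1$.

For $d=2$, let $K_1=\lceil\Lambda/(\sqrt3m/2)^{1/2}\rceil$ and $K_2=\lfloor M/K_1\rfloor$.
The points
\[
\big(k\Lambda/K_1,\ (2j+k)\pi/K_2\big),\qquad k,j\in\mathbb Z,
\]
form a regular hexagonal lattice of cell area $m$, with each axis stretched by a factor $1+O(\delta)$.
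The tiles are the correspondingly stretched hexagons, and the label is $(k\bmod K_1,\,j\bmod K_2)$.
This is consistent with the period $2\pi$ of the angle.

In both cases at most $M$ labels are used.
Each label has exactly one tile center whose log-amplitude lies in any given half-open interval of length $\Lambda$.
The decoder selects this interval according to the gain.

\textbf{Theorem 2}:
\emph{If $\Lambda/\ln M$ stays bounded away from $0$ and $\infty$, then}
\[
\sup_{s\in\mathbb R}\gamma(q_\Lambda,s)\le(1+O(\delta))\,G(\Lambda)+(1+o(1))\,\Psi(\Lambda).
\]

\begin{IEEEproof}
All estimates below are uniform in $s$.
Let $c(x)\in\mathbb R^d$ be the center of the tile containing $x$, and put $\tilde U=e^{-s}c(e^sU)=(1+O(\delta))U$.
By (\ref{conf}), the $\mu$-average of $|x-c(x)|^2/|x|^2$ over a tile is $(1+O(\delta))\kappa m^{2/d}$.
Apply (\ref{wform}) to each tile, bound $w$ by its maximum there, and use (\ref{bv}). We obtain
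\begin{align}\label{gran}
\frac1d\E|U-\tilde U|^2\le(1+O(\delta))G(\Lambda).
\end{align}
This step uses only $\Lambda\ge1$ and $\Lambda/M\to0$.

Let $L=\sqrt{2d\Lambda}$.
Represent the received label by $\hat U$, where $e^s\hat U$ is the tile center with that label and $Le^{-\Lambda}<|\hat U|\le L$.
If $Le^{-\Lambda}<|\tilde U|\le L$, then $\hat U=\tilde U$ and (\ref{gran}) applies.
Three other events contribute to $\E|U-\hat U|^2/d$.

If $Le^{-2\Lambda}<|\tilde U|\le Le^{-\Lambda}$, then $|U-\hat U|\le(1+o(1))e^\Lambda|U|$.
The density of $U$ is at most $(2\pi)^{-d/2}$, so this event contributes at most
\[
(1+o(1))\frac{e^{2\Lambda}}{d(2\pi)^{d/2}}\cdot\frac{\omega(Le^{-\Lambda})^{d+2}}{d+2}=(1+o(1))\Psi(\Lambda).
\]
The event $|\tilde U|\le Le^{-2\Lambda}$ contributes $O(L^{d+2}e^{-2d\Lambda})$.
On the event $|\tilde U|>L$ the error is at most $3|U|$. Since $\delta L^2\to0$, it contributes $O(L^de^{-L^2/2})$.
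The last two terms are $o(\Psi(\Lambda))$.
\end{IEEEproof}

Thus the overload distortion of \cite{ZPG} is replaced by \emph{aliasing}, in which a very small sample is mistaken for a large one.

\subsection{The Minimax Loss over All Gains}

To balance the two terms in Theorem 2, let $\hat\Lambda$ be the largest solution of
\begin{align}\label{bal}
\Psi(\Lambda)=\frac{2G(\Lambda)}{d^2\Lambda}.
\end{align}
This equation reads $e^\Lambda=2M^2\sqrt{\Lambda/\pi}$ for $d=1$, and $e^{2\Lambda}=2M\Lambda^2/(\pi\kappa)$ for $d=2$.
In particular, $\hat\Lambda=\Lambda_0+O(\ln\beta)$.

\textbf{Theorem 3}:
\emph{For $d\in\{1,2\}$ and $M\to\infty$, we have $\gamma_d^*(M)=G\big(\hat\Lambda+\frac1d+o(1)\big)$. Explicitly,}
\begin{align}
\gamma_1^*(M)&=\frac1{3M^2}\Big(2\ln M+\frac12\ln\ln M+1+\frac12\ln\frac8\pi+o(1)\Big)^2,\label{main1}\\
\gamma_2^*(M)&=\frac{5\pi}{18\sqrt3\,M}\Big(\ln M+2\ln\ln M+1-\ln\frac{5\pi}{9\sqrt3}+o(1)\Big).\label{main2}
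\end{align}
\emph{The same expansions hold for $\sup_s\gamma(q_{\hat\Lambda},s)$.}

The converse needs two lemmas.
The first shows that, outside a small set, each label of a good quantizer consists of small clusters at widely separated amplitudes.
For use in Sec.~IV-C, we state it for the truncated distortion
\[
\tilde\gamma(q,s)=\frac1d\inf_y\E\big[\min\{|U-y_J|^2,\rho^2\};\,|U|\le R\big]\le\gamma(q,s),
\]
where $R\ge1$ and $\rho>0$ are fixed.
Put
\[
r=\beta^{-6},\qquad W=\Lambda_0-\sqrt\beta.
\]
In logarithmic coordinates, we regard $\Omega_T$ as two intervals or as the rectangle $(0,T]\times(-\pi,\pi]$.

\textbf{Lemma 1}:
\emph{Let $M$ be sufficiently large, depending only on $\rho$. Let $T\ge1$ be an integer, and suppose that $\tilde\gamma(q,k)\le\beta^3M^{-2/d}$ for $k=1,\dots,T$.
Then there are finitely many disjoint Borel sets $B_i\subset\Omega_T$, called clusters, such that:}
\begin{enumerate}
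\item \emph{$q$ is constant on $B_i$, $\mu(B_i)\ge r/M$, and $B_i$ has diameter at most $6r$ in logarithmic coordinates;}
\item \emph{points of distinct clusters with the same label have log-amplitudes more than $W$ apart;}
\item \emph{$\mu(\Omega_T\setminus\bigcup_iB_i)=O(rT)$, with an absolute constant.}
\end{enumerate}

\begin{IEEEproof}
For each $k$, choose a table $y^k$ with truncated distortion at most $2\beta^3M^{-2/d}$ at log-gain $k$.
Discard $x\in\Omega_T$ if, for some $k$,
\[
k-W-1\le\ln|x|\le k\quad\text{and}\quad|e^{-k}x-y^k_{q(x)}|>r.
\]
In this range $|e^{-k}x|\le1$, and $p(\ln|x|-k)$ is at least a constant times $e^{-dW}$.
Since $r\le\rho$, Markov's inequality bounds the measure discarded for each $k$ by
\[
O(\beta^3M^{-2/d}e^{dW}r^{-2})=O(\beta^{15}e^{-d\sqrt\beta})=O(r).
\]
For $d=2$, also discard the points with $|\arg x|>\pi-10r$.

Call two remaining points related if they have the same label and their log-amplitudes differ by at most $W$.
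Let $x,x'$ be related, with $|x'|\le|x|$.
Both passed the test for $k=\lceil\ln|x|\rceil$, so $|x-x'|\le2re^k\le2er|x|$.
By (\ref{conf}), they are within $6r$ in logarithmic coordinates.
For $d=2$, the discarded strip prevents them from lying on opposite sides of the cut.

Since $12r<W$, the relation is transitive.
Its classes have diameter at most $6r$ and satisfy 2).
Each label has at most $T/W+1\le2T$ classes.
Discarding the classes of measure below $r/M$ therefore removes measure at most $2rT$.
The remaining classes are the clusters.
\end{IEEEproof}

Let $t_i$ be the log-amplitude of some point of $B_i$, and define the distortion within a cluster by
\[
D_i(s)=\frac1d\min_{c}\E\big[|U-c|^2;\,e^sU\in B_i\big].
\]
Write $\mathcal I(B)=\min_z\int_B|\zeta-z|^2\mathrm d\zeta$ for the moment of inertia of a set.
We use the following case of \cite[Theorem 1 and Sec.~2.1]{BPT}.
\emph{For every finite measurable partition $\{E_j\}$ of a planar rectangle of area $N$, with $\kappa=5/(18\sqrt3)$ and $|E_j|$ denoting area,}
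\begin{align}\label{bpt}
\sum_j\Big(\mathcal I(E_j)+2\kappa\sqrt{|E_j|}\Big)\ge3\kappa N.
\end{align}

\textbf{Lemma 2}:
\emph{In the setting of Lemma 1, let $0<m\le1$, $v_i=\mu(B_i)/m$ and $N=\omega T/m$.
If $A$ exceeds an absolute constant, then}
\[
\frac{1+O(r+e^{-A})}{T\kappa m^{2/d}}\sum_i\int_{t_i-A}^{t_i+A}D_i(s)\dd s
\ge1+\frac2d-O(\sqrt r)+\frac2{dN}\sum_i\big[(1-\sqrt{v_i})^2-1\big].
\]
\emph{The implied constants are absolute.}

\begin{IEEEproof}
Let $\mathcal I_i$ be the moment of inertia of $B_i$ in logarithmic coordinates.
The minimizer defining $D_i(s)$ lies in the closed convex hull of $e^{-s}B_i$.
Hence (\ref{conf}) and (\ref{wform}) give $D_i(s)\ge(1-O(r))\,\mathcal I_i\min_{|t|\le6r}w(t_i-s+t)$.
By (\ref{bv}),
\[
\int_{t_i-A}^{t_i+A}D_i(s)\dd s\ge\big(1-O(r+e^{-A})\big)\,\mathcal I_i/\omega.
\]
We have $\sum_iv_i=(1-O(r))N$ and $(1-\sqrt v)^2-1=v-2\sqrt v$. It therefore suffices to prove
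\begin{align}\label{inertia}
\frac{\sum_i\mathcal I_i}{\kappa m^{1+2/d}}\ge\sum_i\Big[\Big(1+\frac4d\Big)v_i-\frac4d\sqrt{v_i}\Big]-O(\sqrt r)N.
\end{align}

For $d=1$, an interval minimizes the moment of inertia at given length, so $\mathcal I_i\ge\kappa m^3v_i^3$.
The arithmetic--geometric mean inequality gives $v^3+4\sqrt v\ge5v$, and (\ref{inertia}) follows.

For $d=2$, multiply lengths by $m^{-1/2}$.
The rectangle then has area $N$ and sides at least $1$, and cluster $i$ has area $v_i$ and moment $\mathcal I_i/m^2$.
A unit grid cuts the uncovered set into at most $4N$ pieces of total area $O(rN)$.
Their moments sum to $O(rN)$.
By the Cauchy--Schwarz inequality, the square roots of their areas sum to $O(\sqrt rN)$.
Applying (\ref{bpt}) to the clusters together with these pieces proves (\ref{inertia}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 3]
Put $\hat G=G(\hat\Lambda)$ and $\epsilon=1/(d\hat\Lambda)$.
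Theorem 2 and (\ref{bal}) give
\begin{align}\label{upper}
\sup_s\gamma(q_{\hat\Lambda},s)\le\hat G\Big(1+\frac{2+o(1)}{d}\,\epsilon\Big).
\end{align}
We prove the matching lower bound for $\bar\gamma=\sup_s\gamma(q,s)$, with $q$ arbitrary.
We may assume $\bar\gamma\le2\hat G$.
Apply Lemma 1 with $R=\rho=1$ and $T=\lceil\beta^3\rceil$.
Set $m=\omega\hat\Lambda/M$, so that $\kappa m^{2/d}=\hat G$ and $N=MT/\hat\Lambda$.
All error terms below are uniform in $q$ and in the cluster.

\emph{Step 1: Gaps between clusters.}
Order the clusters of each label by amplitude.
If cluster $i$ has a successor $i'$, put $\Lambda_i=t_{i'}-t_i>W$.
Let $\sum'$ denote summation over such $i$.
The gaps of one label sum to at most $T$, so
\begin{align}\label{budget}
{\sum_i}'\Lambda_i\le MT=N\hat\Lambda.
\end{align}
At most $M=O(N/\beta^2)$ clusters have no successor.

\emph{Step 2: Separating the two distortions.}
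At log-gain $s$, let $P_i$ be the probability of $\{e^sU\in B_i\}$, and let $z_i$ be the conditional mean of $U$ on this event.
If the label of $B_i$ is represented by $c$, then $B_i$ contributes $D_i(s)+P_i|z_i-c|^2/d$ to the distortion. Moreover,
\[
\frac{P_i|z_i-c|^2+P_{i'}|z_{i'}-c|^2}{d}\ge\Xi_i(s):=\frac{P_iP_{i'}}{P_i+P_{i'}}\,\frac{|z_i-z_{i'}|^2}{d}.
\]
Let $L^2=2d(W-\sqrt\beta)$.
We use this bound only for $s$ in $\mathcal S_i=[t_{i'}-\ln L,\,t_{i'}]$.
Since $\ln L<W$, the intervals $\mathcal S_i$ of one label are disjoint, so no term is counted twice.
Integration over $[-\beta,T+\beta]$ gives
\begin{align}\label{split}
(T+2\beta)\bar\gamma\ge\sum_i\int_{t_i-\beta}^{t_i+\beta}D_i(s)\dd s+{\sum_i}'\int_{\mathcal S_i}\Xi_i(s)\dd s.
\end{align}

\emph{Step 3: Aliasing.}
Let $\bar v_i=\min\{v_i,1\}$ and $u=t_{i'}-s\in[0,\ln L]$, and put
\[
P_0=m\bar v_i(2\pi)^{-d/2}e^{d(u-\Lambda_i)}.
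\]
Since $Le^{-W}\to0$, we have $P_i\ge(1-o(1))P_0$ and $|z_i-z_{i'}|=(1+o(1))e^u$.
Since $rL^2\to0$ and $\mu(B_{i'})\ge r/M$,
\[
\frac{P_{i'}}{P_0}\ge(1-o(1))\frac{r}{mM}\,e^{dW-L^2/2}=(1-o(1))\frac{re^{d\sqrt\beta}}{\omega\hat\Lambda}\to\infty.
\]
Therefore $\Xi_i(s)\ge(1-o(1))P_0e^{2u}/d$.
Integrate over $u$, and use $L^2\sim2d\hat\Lambda$ and (\ref{bal}).
For some $\theta=\theta_M\to1$, we obtain
\begin{align}\label{alias}
\int_{\mathcal S_i}\Xi_i(s)\dd s
\ge\theta\,\frac m\omega\,\bar v_i\,\Psi(\hat\Lambda)\,e^{-d(\Lambda_i-\hat\Lambda)}
=\frac{2T\hat G}{dN}\,\epsilon\theta\bar v_i\,e^{-d(\Lambda_i-\hat\Lambda)}.
\end{align}

\emph{Step 4: Summation.}
Combining (\ref{split}), (\ref{alias}) and Lemma 2 with $A=\beta$ yields
\begin{align}\label{sumH}
\big(1+O(\beta^{-2})\big)\frac{\bar\gamma}{\hat G}\ge1+\frac2d-O(\beta^{-3})+\frac2{dN}\sum_iH_i,
\end{align}
where
\[
H_i=(1-\sqrt{v_i})^2-1+\epsilon\theta\bar v_ie^{-d(\Lambda_i-\hat\Lambda)}.
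\]
The last term is omitted if $i$ has no successor.
In that case $H_i\ge-2+v_i/2\ge-2+\epsilon v_i$.
Otherwise, $e^z\ge1+z$ gives
\begin{align}\label{Hi}
H_i+\frac{\Lambda_i}{\hat\Lambda}\ge(1-\sqrt{v_i})^2+\epsilon\big(1+\ln(\theta\bar v_i)\big)\ge(1-o(1))\,\epsilon v_i.
\end{align}
The second inequality is immediate when $|v_i-1|\le\beta^{-1/4}$.
When $|v_i-1|>\beta^{-1/4}$, we have
\[
(1-\sqrt{v_i})^2\ge\frac{(v_i-1)^2}{2(1+v_i)}\ge\frac{1+v_i}{18\sqrt\beta}.
\]
This dominates the other terms in that inequality. They are $O((v_i+\ln\beta)/\beta)$, because $v_i\ge r/(\omega\hat\Lambda)$.

Summing and using (\ref{budget}), we get $\sum_iH_i\ge-N+(1-o(1))\epsilon N-O(N/\beta^2)$.
Then (\ref{sumH}) gives $\bar\gamma\ge\hat G\big(1+(2-o(1))\epsilon/d\big)$, which matches (\ref{upper}).
This value equals $G(\hat\Lambda+1/d+o(1))$.
Finally, (\ref{bal}) gives $\hat\Lambda=2\beta+\frac12\ln(8\beta/\pi)+o(1)$ for $d=1$, and $2\hat\Lambda=\beta+2\ln\beta-\ln(2\pi\kappa)+o(1)$ for $d=2$.
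Substitution proves (\ref{main1}) and (\ref{main2}).
\end{IEEEproof}

Dividing by (\ref{unif}) compares receivers with the same number of bits per complex sample.

\textbf{Corollary 1}:
\emph{As $K\to\infty$,}
\[
\frac{\gamma_1^*(2K)}{\gamma_{\rm u}(K)}\sim\ln(2K),\qquad
\frac{\gamma_2^*(4K^2)}{\gamma_{\rm u}(K)}\to\frac{5\pi}{12\sqrt3}\approx0.756.
\]

Thus, without gain control, $b+\frac12\log_2b+O(1)$ bits are necessary and sufficient for a scalar quantizer to match a $b$-bit uniform quantizer with ideal gain control.
Joint quantization eventually needs no extra bits.
The latter statement is asymptotic: the $\ln\ln M$ term in (\ref{main2}) makes the convergence slow, and we claim no advantage at practical resolutions.
Also, optimal \emph{nonuniform} quantizers with ideal gain control reach $\gamma=\Theta(M^{-2/d})$ \cite{GN}.
Relative to them, giving up gain control costs a factor $\Theta((\ln M)^{2/d})$.

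\subsection{Finite Gain Range and Arbitrary Codes}

Let $C(q,s)$ be the Shannon capacity of the quantized complex channel under the power constraint $\sigma_x^2$.
Here both the transmitter and the decoder may be designed for $s$, and only $q$ is fixed.
The next lemma bounds the capacity loss by the truncated distortion.

\textbf{Lemma 3}:
\emph{Fix $\SNR>0$, $R\ge1$ and $0<\eta<1/6$. There are $\rho,\tau>0$ such that, for all $M$, $q$ and $s$,}
\[
C-C(q,s)\ge\min\{\tau,\ (1-6\eta)\,\SNR\,\tilde\gamma(q,s)\}.
\]

\begin{IEEEproof}
Let $\nu=1/(1+\SNR)$.
Write the normalized received signal as $U'=S+Z'$, where $Z'\sim\mathcal N(0,\nu\mathbf I_d)$ and $\E|S|^2\le d(1-\nu)$, and let $J'=q(e^sU')$.
Then $C(q,s)=\frac2d\sup I(S;J')$.
For $d=1$ this holds because the two real channels are identical and their capacity is concave in the power.
Let $P_u$ and $Q_j$ be the laws of $S$ given $U'=u$ and given $J'=j$, respectively.
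Since $\E|U'|^2\le d$, the chain rule gives
\begin{align}\label{chain}
\frac d2C-I(S;J')\ge\KL\big(\mathrm{law}(U')\,\|\,\mathcal N(0,\mathbf I_d)\big)+\E\,\KL(P_{U'}\|Q_{J'}).
\end{align}
It suffices to treat inputs for which the first term on the right is below $d\tau/2$.

Let $f(x)$ be $(1-\nu)^{-1}$ times the projection of $x$ onto a large ball centered at the origin.
Let $F(u)$ and $\Sigma(u)$ be the mean and covariance of $f$ under $P_u$.
For the Gaussian input, $P_u=\mathcal N((1-\nu)u,\nu(1-\nu)\mathbf I_d)$.
In that case $\nabla F\to\mathbf I_d$ and $\Sigma\to\mathbf I_d/\SNR$ locally uniformly as the ball grows.
Fix the ball so that, for the Gaussian input, the bounds
\begin{align}\label{local}
\|\nabla F(u)-\mathbf I_d\|\le\eta,\qquad\Sigma(u)\preceq\frac{1+\eta}{\SNR}\mathbf I_d\qquad(|u|\le R+1)
\end{align}
hold with $\eta/2$ in place of $\eta$.

As $\tau\to0$, Pinsker's inequality and division of characteristic functions force $S$ to converge weakly to the Gaussian input.
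The density of $U'$, and the numerators and denominators in Bayes' formula for $\nabla F$ and $\Sigma$, are built from integrals of bounded continuous functions of $S$.
These functions depend continuously on $u$ in the supremum norm, so the integrals converge uniformly on compact sets.
Hence, for small $\tau$, every input under consideration satisfies (\ref{local}), and the density of $U'$ on $|u|\le R$ is at least $1-\eta$ times that of $U$.

By (\ref{local}), $|F(u)-F(u')|\ge(1-\eta)|u-u'|$ on the ball of radius $R+1$.
By the contraction principle, the image of this ball contains every point within $1-\eta$ of $F(u)$ whenever $|u|\le R$.
Let $b_j$ be the mean of $f$ under $Q_j$.
Let $y_j$ be its unique preimage under $F$ in this ball if one exists, and $y_j=0$ otherwise.

Suppose that $|u|\le R$ and $\KL(P_u\|Q_j)\le\SNR\rho^2/2$.
Pinsker's inequality gives $|F(u)-b_j|=O(\rho)$, with a constant depending only on $f$ and $\SNR$.
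For small $\rho$ it follows that $b_j=F(y_j)$, and likewise that the covariance of $f$ under $Q_j$ is at most $(1+2\eta)\mathbf I_d/\SNR$.
Put $\lambda=\SNR(F(u)-b_j)/(1+3\eta)=O(\rho)$.
A bounded centered variable $\xi$ satisfies $\ln\E e^\xi\le\frac12e^{\|\xi\|_\infty}\E\xi^2$.
So, for small $\rho$,
\[
\ln\E_{Q_j}e^{\lambda\cdot(f-b_j)}\le\frac{(1+3\eta)|\lambda|^2}{2\SNR}.
\]
The Donsker--Varadhan inequality now yields
\[
\KL(P_u\|Q_j)\ge\frac{\SNR\,|F(u)-b_j|^2}{2(1+3\eta)}\ge(1-5\eta)\frac{\SNR}2|u-y_j|^2.
\]
Consequently, for all $|u|\le R$ and every label $j$ of positive probability,
\[
\KL(P_u\|Q_j)\ge(1-5\eta)\frac{\SNR}2\min\{|u-y_j|^2,\rho^2\}.
\]
The last term of (\ref{chain}) is therefore at least $\frac d2(1-6\eta)\SNR\,\tilde\gamma(q,s)$.
\end{IEEEproof}

\textbf{Theorem 4}:
\emph{Let $d\in\{1,2\}$, $M\to\infty$ and $T=T(M)\to\infty$, where $T=\infty$ is allowed. Put $T_0=\min\{T,\,2\ln M/d^2\}$. Then}
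\begin{align}\label{range}
\gamma_d^*(M,T)\sim G(T_0).
\end{align}
\emph{Moreover, for each fixed $\SNR>0$,}
\begin{align}\label{cap}
\inf_q\sup_{|s|\le T/2}\big(C-C(q,s)\big)\sim\SNR\cdot G(T_0).
\end{align}

\begin{IEEEproof}
\emph{Upper bounds.}
By (\ref{gmi}), $C-C(q,s)\le\SNR\,\gamma(q,s)$, so it suffices to treat (\ref{range}).
For $T\ge\Lambda_0$, use Theorem 3.
For $T<\Lambda_0$, take the log-gains to be $[0,T]$ and fix $0<\eta<1/3$.
On $\Omega_T$, use the tiles of Sec.~IV-A with $\Lambda=T$ and with $\lfloor(1-3\eta)M\rfloor$ in place of $M$.
Give each tile that meets $\Omega_T$ its own label. For large $M$ this takes at most $(1-2\eta)M$ labels.
By (\ref{gran}), this region contributes at most $(1+o(1))(1-3\eta)^{-2/d}G(T)$.

Cover $|x|\le1$ by a uniform grid with at most $\eta M$ cells and mesh $\ell=O((\eta M)^{-1/d})$.
Since $s\ge0$, the error in $U$ there is $O(\ell)$.
For $|x|>e^T$, apply a second copy of the grid to $z=e^T/x$.
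Reproduce $x$ by $e^T/z'$, where $z'$ is a vertex of the cell of $z$ farthest from the origin.
As $|z'|\ge|z|$, the error in $U$ is $O(\ell e^{s-T}|U|^2)=O(\ell|U|^2)$.
These two regions contribute $O(\ell^2)=o(G(T))$, since $T\to\infty$.
Now let $\eta\downarrow0$.

\emph{Lower bounds.}
Fix a large $A$, put $R=e^{A+1}$, and fix any $\rho>0$.
We claim that, uniformly in $q$,
\begin{align}\label{claim}
\sup_{|s|\le T/2}\tilde\gamma(q,s)\ge\big(1-O(e^{-A})-o(1)\big)G(T_0).
\end{align}
Let $T'=\lfloor\min\{T-2A,W\}\rfloor\sim T_0$, and translate the log-gains so that they include $[-A,T'+A]$.
If the hypothesis of Lemma 1 fails for $T'$, the claim is immediate.
Otherwise, since $T'\le W$, each label has at most one cluster in $\Omega_{T'}$.

For $|s-t_i|\le A$ and large $M$, the set $e^{-s}B_i$ lies in $|u|\le R$ and has diameter below $\rho$.
Projecting a representation point onto the closed convex hull of this set increases no distance to its points, and makes the truncation inactive.
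Hence
\[
\tilde\gamma(q,s)\ge\sum_{i:\,|s-t_i|\le A}D_i(s).
\]
Integrate over $[-A,T'+A]$ and apply Lemma 2 with $m=\omega T'/M$, so that $N=M$.
There are at most $M$ clusters, so the right side of that lemma is at least $1-O(\sqrt r)$.
This proves (\ref{claim}).

Since $\gamma\ge\tilde\gamma$, letting $A\to\infty$ proves (\ref{range}).
For (\ref{cap}), take $\rho$ from Lemma 3 and combine that lemma with (\ref{claim}), noting that $G(T_0)\to0$.
Then let $\eta\downarrow0$ and $A\to\infty$.
\end{IEEEproof}

For a $b$-bit scalar quantizer, the transition at $T=2\ln M$ corresponds to a gain range of about $12b$ dB.
Beyond it, a wider range does not change the first-order loss.

\section{Conclusion}

When the decoder knows the gain, a fixed quantizer with finitely many output labels can keep $\gamma$ small at all gains simultaneously.
We found the minimax value of $\gamma$ through three terms at high resolution, for scalar and for joint complex quantization, and showed that wrapping the log-amplitude attains it.
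At fixed SNR, the Gaussian codebook and nearest neighbor decoder are first-order minimax optimal.
The analysis counts output bits and assumes an ideal analog map.
The cost of realizing that map, the cost of learning the gain from wrapped samples, and the best quantizer for small $M$ remain open.

\end{document}
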